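# Minimax Estimation of Short-term Temporal Dependency under Heterogeneous Backgrounds with Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Two event streams may fire together because one excites the other, or because both follow a fluctuating background. Chen et al. (2023) analyzed this problem for a Hawkes pair with a square impact window. Their corrected error bound requires the source background to be observed, and it is small only when the window is short and the fluctuations are weak. We determine how accurately the impact can be estimated when neither background is observed. For every bounded excitatory impact shape of finite duration we give an explicit rate, attained by a clipped matched filter on the cross-correlogram. No estimator improves on this rate whenever it is polynomial in the horizon $T$. For a square window of width $\sigma$ and backgrounds of smoothness $\beta_i,\beta_j>0$, the minimax rate is $(T\sigma)^{-1/2}+T^{-\beta/(2\beta+1)}$, where $\beta=\beta_i+\beta_j$. The same rate is optimal for each connection of a stable network, including self-connections, and we obtain confidence intervals.

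## 1 Introduction

Spike trains, trades and messages are recorded as event times, and a basic question is whether events in one stream provoke events in another. The multivariate Hawkes process (MHP) expresses such influence through an impact function added to a baseline rate (Hawkes, 1971). In practice the baselines move with stimuli or news that the analyst does not record. When they move together, a fitted impact function absorbs their correlation.

Chen et al. (2023) studied this error for one source, one target and a square impact window. Their Propositions 1 and 2 describe the error of maximum likelihood estimation (MLE) with a constant baseline. Their Proposition 3 adds the true source background as a regressor. It bounds the remaining error by a term of smaller order than the window width plus the squared amplitude of the fluctuations. These are population statements. Their practical method substitutes a smoothed source train for the unobserved regressor, and is supported by approximate formulas and simulations.

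In this paper, the backgrounds are unobserved, may have large amplitude, and may be arbitrarily dependent on each other. They vary on a fixed timescale and need not repeat, so each stretch of background is seen through only a few events. Our contributions are as follows.

- **The optimal rate for a general impact shape.** We give a consistent estimator and a matching lower bound (Proposition 2). The error vanishes with the window width and the fluctuation amplitude held fixed. The smoothness indices of the two backgrounds add.
- **Full networks.** For square windows we find the minimax rate of every connection, with feedback and self-connections allowed (Proposition 3). It depends only on the smoothness at the two ends of that connection. We also prove a studentized central limit theorem (Proposition 4).
- **The limiting error of the standard MLE.** This error does not vanish as the window shrinks (Proposition 1). This corrects the linear scaling reported by Chen et al.

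## 2 Related Work

**Hawkes processes.** Existing guarantees with varying baselines mostly estimate the baseline, through basis expansions (Cai et al., 2024), local stationarity (Mammen, 2017) or observed covariates (Fuchs-Kreiss et al., 2025). Closest to us, Mossel and Sridhar (2026) avoid this step by exploiting the jump that an event causes in its neighbors' rates. They recover the undirected graph of a large sparse network with differentiable baselines and unknown kernels, and leave estimation of the weights open. We fix the dimension and the impact shape, and estimate the directed weights optimally.

Jung and Lee (2026) show that common signals and excitation can have the same second-order structure. They obtain generic local identification from third cumulants, and inference in a parametric family. Petrillo (2026) proves that a stationary constant-baseline Hawkes process with a continuous nonzero kernel is a Cox process only if the kernel is exponential. Our lower bound shows that, when both hypotheses have unknown backgrounds, every sufficiently weak and smooth kernel can be concealed in total variation. We know of no earlier minimax rate in our setting.

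**Cross-correlogram (CCG) methods.** Jitter tests (Amarasingham et al., 2012) and the unbiased estimator of Saccomano et al. (2024) assume that background events are conditionally uniform within known windows. Kobayashi et al. (2019) fit the CCG as a slow component plus a sharp one. We use the same separation and quantify it without conditional uniformity.

**Statistical tools.** Several of our ideas come from other problems:

- one-sided polynomial estimation of a jump, from regression discontinuity (Hahn et al., 2001);
- correlating two residuals to obtain a product error (Robinson, 1988; Chernozhukov et al., 2018);
- rates governed by a sum of smoothness indices (Robins et al., 2009);
- duality between a linear filter and a hardest alternative (Donoho, 1994);
- lower bounds from priors with matching moments (Lepski et al., 1999; Wu and Yang, 2016).

## 3 Analysis and Methods

### 3.1 Basic Concepts

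We observe counting processes $N_1,\dots,N_d$ on $[0,T]$, started with no history, with intensities
$$
\lambda_j(t)=\mu_j(t)+\sum_{i=1}^d c_{ij}X_i(t),\qquad X_i(t)=\int_{[0,t)}h(t-s)\,dN_i(s). \tag{1}
$$
The known shape $h:\mathbb R\to[0,1]$ vanishes outside $(0,1]$ and has positive integral. The *square window* is $h=\mathbf 1_{(0,\sigma]}$ with $\sigma\le1$. The unknown matrix $C=(c_{ij})$ has entries in $[0,B]$, and $C\int h$ has spectral radius at most $\rho\in(0,1)$.

We write $\hat f(\omega)=\int f(t)e^{-\mathrm i\omega t}dt$ and $\|f\|_{H^p}^2=(2\pi)^{-1}\int|\hat f|^2(1+\omega^2)^p\,d\omega$.

### 3.2 Heterogeneous event dynamic

The background $\mu_j$ is the function $\alpha_j+f_j$ of Chen et al. It may be deterministic or random. If random, it is drawn first, and (1) holds conditionally on it.

**Assumption 1.** Fix $0<b<B$ and $\beta_1,\dots,\beta_d>0$. Each $\mu_l$ is a measurable process on $\mathbb R$ with
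$$
\mu_l\ge b\ \text{ on }[0,T],\qquad \sup_{0\le t\le T}\mathbb E\mu_l(t)^6\le B^6,\qquad \mathbb E\|\mu_l\|_{H^{\beta_l}}^2\le B^2T .
$$

The last condition bounds smoothness per unit time. For a stationary background, cut off smoothly outside $[0,T]$, it amounts to a finite spectral moment of order $2\beta_l$. We assume neither stationarity nor mixing.

Except in Proposition 1, limits are taken as $T\to\infty$ along an arbitrary sequence of such models, with $d,b,B,\rho$ and the $\beta_l$ fixed. The shape $h$ may change with $T$. All $O_P$ bounds are therefore uniform. For the pair $(i,j)$ under study we put
$$\beta=\beta_i+\beta_j .$$

### 3.3 Representative Model

The representative model has two distinct nodes and one connection:
$$
\lambda_i(t)=\mu_i(t),\qquad \lambda_j(t)=\mu_j(t)+cX_i(t). \tag{2}
$$

Consider first the fit $\theta_1+\theta_2X_i(t)$ with the square window. Let $\theta^{KL}$ maximize its expected log-likelihood over $\theta_1>0$, $\theta_2\ge0$. Write $\bar{\mathbb E}=T^{-1}\int_0^T\mathbb E(\cdot)\,dt$, $\alpha_l=\bar{\mathbb E}\mu_l$ and $f_l=\mu_l-\alpha_l$.

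**Proposition 1.** *Fix $T$, $c$ and the backgrounds. If $c+\bar{\mathbb E}[f_if_j]/\alpha_i>0$, then*
$$
\lim_{\sigma\to0}\big(\theta^{KL}_2-c\big)=\frac{\bar{\mathbb E}[f_if_j]}{\alpha_i}.
$$

Chen et al. obtain an error of order $\sigma$ by dividing a gradient of order $\sigma$ by a strong convexity constant. That constant is itself at most of order $\sigma$, so their bound is not uniform in the window width. Proposition 1 agrees with the approximate shot-noise formula in their Appendix E.

A short window therefore does not remove confounding. To describe the best achievable error, choose $\xi>0$ such that
$$
G(\omega)=\min\{(1+|\omega|)^\beta,\ \xi|\hat h(\omega)|\}\quad\text{satisfies}\quad\int G^2\,d\omega=T. \tag{3}
$$
Such a $\xi$ exists. The integral is continuous in $\xi$ and increases from $0$ to $\infty$, because the entire function $\hat h$ is nonzero almost everywhere. Define
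$$
I_T(h)=\int|\hat h(\omega)|\,G(\omega)\,d\omega . \tag{4}
$$

**Proposition 2 (main result).** *Consider model (2) under Assumption 1.*

*(a) If $I_T(h)\to\infty$, the estimator (6) below satisfies $\hat c-c=O_P(1/I_T(h))$.*

*(b) For every $\gamma>0$ there is $c_0>0$ with the following property. Fix $c\in[0,B)$ and put $\delta=c_0\min\{1/I_T(h),T^{-\gamma}\}$. For large $T$ and every estimator $c^*$, there are an amplitude $c'\in\{c,c+\delta\}$ and a deterministic background satisfying Assumption 1 under which*
$$
\mathbb P(|c^*-c'|\ge\delta/2)\ge1/3 .
$$

*In particular, $1/I_T(h)$ is the minimax rate whenever $I_T(h)\ge T^\gamma$ for some $\gamma>0$.*

The estimator uses only pairs of events. When the rate is polynomial, part (b) shows that neither higher-order statistics nor the full likelihood can improve the worst-case rate.

### 3.4 Proposed Method

Fix a smooth taper $\tau:\mathbb R\to[0,1]$, supported in $[2,T-2]$ and equal to $1$ on $[3,T-3]$, with derivatives bounded uniformly in $T$. For a filter $g$ supported in $[-1,2]$, define
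$$
\langle P,Q\rangle=\iint\tau(s)\,g(t-s)\,dP(s)\,dQ(t),\qquad n_l=\int\tau\,dN_l. \tag{5}
$$
A function placed in the bracket is read as a density. Thus $\langle N_i,N_j\rangle$ is the CCG integrated against $g$.

Let $g_0$ be the real function with $\hat g_0=G\hat h/|\hat h|$. This is the matched filter $\xi h$, clipped at the frequencies where the backgrounds could imitate the impact. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,2]$ and equal to $1$ on $[0,1]$. With $g=\chi g_0$, set
$$
\hat c=\frac{\langle N_i,N_j\rangle}{\langle N_i,X_i\rangle}. \tag{6}
$$
No background is estimated. Here and below, an undefined estimator is set to zero.

### 3.5 Other use cases of the method

**Networks and self-connections.** Consider the full model (1) with the square window. We read the impact from the drop at lag $\sigma$, where the two directions of a connection do not interfere.

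Fix an integer $r\ge2\max_l\beta_l$. Let $\psi$ be a bounded odd function supported in $[-1,1]$ such that $\int_{-1}^0\psi p=p(0)$ for every polynomial $p$ of degree less than $r$. One can take $\psi$ to be a polynomial on $[-1,0)$. For $0<w\le\sigma/2$, use in (5) the filter
$$
g(u)=w^{-1}\psi\big((u-\sigma)/w\big). \tag{7}
$$
Compute a pilot estimate, form its residuals, and correct once:
$$
\tilde C=\big(\langle N_k,X_l\rangle\big)_{k,l}^{-1}\big(\langle N_k,N_l\rangle\big)_{k,l},\qquad d\tilde R_l=dN_l-\sum_k\tilde c_{kl}X_k\,dt,
$$
$$
\hat c_{ij}=\tilde c_{ij}+\frac{\langle\tilde R_i,\tilde R_j\rangle}{n_i}. \tag{8}
$$

**Proposition 3.** *Consider (1) with the square window under Assumption 1, and let $T\sigma\to\infty$. Fix $i$ and $j$, possibly equal, and put*
$$
r_T=(T\sigma)^{-1/2}+T^{-\beta/(2\beta+1)} .
$$

*(a) If $w\to0$ and $Tw\to\infty$, then $\hat c_{ij}-c_{ij}=O_P(w^\beta+(Tw)^{-1/2})$. The choice $w=\frac12\min\{\sigma,T^{-1/(2\beta+1)}\}$ gives $O_P(r_T)$.*

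*(b) There is $c_1>0$ such that, for large $T$, every estimator of $c_{ij}$ has error at least $c_1r_T$ with probability at least $1/3$ under some model in the class.*

**Hypothesis testing.** Put $Z(t)=\int\tau(s)g(t-s)\,dN_i(s)$ and $\hat V=\int Z^2\,dN_j$.

**Proposition 4.** *In the setting of Proposition 3, if $Tw\to\infty$ and $Tw^{2\beta+1}\to0$, then*
$$
n_i(\hat c_{ij}-c_{ij})\big/\sqrt{\hat V}\ \Rightarrow\ \mathcal N(0,1).
$$

Thus $\hat c_{ij}\pm1.96\sqrt{\hat V}/n_i$ has asymptotic coverage 95%, uniformly over the class. This includes the null hypothesis $c_{ij}=0$.

## 4 Examples

The examples are analytical; we report no simulations. Write $\|k\|_*=\int|\hat k(\omega)|(1+|\omega|)^\beta d\omega$. Lemma A.2 shows that
$$
\int|\hat h|G'\ \le\ I_T(h)\ \le\ \|k\|_*+\sqrt T\,\|\hat h-\hat k\|_2 \tag{9}
$$
for every $k$, and for every $G'$ with $0\le G'\le(1+|\omega|)^\beta$ and $\int G'^2\le T$.

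### 4.1 Square window

Take $g$ from (7) with the optimal $w$ of Proposition 3. Then $\int gh=1$, and by (13) a small multiple of $\sqrt{Tw}\,|\hat g|$ is an admissible $G'$. Hence $I_T\gtrsim\sqrt{Tw}$. Taking $k=0$, or the smoothed window in (20), gives the reverse bound. So $1/I_T\asymp r_T$.

Lipschitz backgrounds with fixed $\sigma$ give the rate $T^{-2/5}$. The sinusoidal and Gaussian shot-noise backgrounds of Chen et al. satisfy Assumption 1 for all smoothness indices, with suitable $B$. Every exponent below $1/2$ is then attainable. By contrast, their in-phase sinusoids with amplitude $5$ and mean $30$ give the standard MLE a limiting error of $12.5/30\approx0.42$ events per second.

### 4.2 Gradual onset

Let $h$ be fixed, with $|\hat h(\omega)|\asymp|\omega|^{-1-q}$ for large $|\omega|$. An example is a shape that equals $u^q$ for small $u>0$ and is smooth on $(0,\infty)$.

Put $\Omega=T^{1/(2\beta+1)}$. In (9), take $\hat k=\hat h\mathbf 1_{|\omega|\le\Omega}$ and let $G'$ be a small multiple of $(1+|\omega|)^\beta\mathbf 1_{|\omega|\le\Omega}$. For $0\le q<\beta$, both sides have order $\Omega^{\beta-q}$. The minimax rate is therefore
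$$
T^{-(\beta-q)/(2\beta+1)} .
$$
For $q\ge\beta$, and for every infinitely differentiable shape, (9) gives $I_T\lesssim\log T$. By Proposition 2(b), no estimator then attains a polynomial rate.

## 5 Conclusion

The attainable accuracy is governed by the sharpness of the impact function and the combined smoothness of the two backgrounds. Our results assume a known nonnegative shape and exogenous backgrounds, and the optimal tuning uses $\beta$. The network results concern square windows. When $I_T(h)$ grows more slowly than every power of $T$, we rule out polynomial rates but do not determine the exact rate.

## Appendix A. Proofs

The initial $\sigma$-field contains $\mu$. Put
$$
N=\sum_lN_l,\qquad dM_l=dN_l-\lambda_l\,dt,\qquad dR_l=\mu_l\,dt+dM_l .
$$
Multiplication by $\tau$ is bounded on each $H^p$, uniformly in $T$. Plancherel's identity therefore gives, for $p,p'\ge0$,
$$
|\langle f,f'\rangle|\lesssim\sup_\omega\frac{|\hat g(\omega)|}{(1+|\omega|)^{p+p'}}\ \|f\|_{H^p}\|f'\|_{H^{p'}} . \tag{10}
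$$

**Lemma A.1.** *Let $\Xi(t)=1+\sum_l\mu_l(t)+N([t-2,t+2])$. Uniformly in $t\in[0,T]$ and measurable $\varphi\ge0$,*
$$
\mathbb E\,\Xi(t)^6\lesssim1,\qquad \mathbb E\Big[\Xi(t)^5\int\varphi\,dN\Big]\lesssim\|\varphi\|_1 .
$$
*The powers of $P=C\int h$ decay geometrically, uniformly over the class.*

*Proof.* The admissible matrices $P$ lie in a compact set with spectral radius at most $\rho$. Hence $y=(\mathrm{Id}-P)^{-1}\mathbf 1$ satisfies $1\le y_l\lesssim1$. The identity $Py=y-\mathbf 1$ gives the geometric decay.

Given $\mu$, the events form a Poisson process of branching families, whose roots arrive at rates $\mu_l$ on $[0,T]$ (Hawkes and Oakes, 1974). Let $S$ be the size of a family. For small fixed $z>0$,
$$
z+\sum_mP_{lm}(e^{2zy_m}-1)\le 2zy_l .
$$
Induction on the number of generations gives $\log\mathbb E_le^{zS}\le2zy_l$, where $l$ is the type of the root. So each moment of $S$ is uniformly bounded.

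Let $\mathcal C_v$ be a family rooted at time $v$. The Poisson moment formula states that
$$
\mathbb E\Big[\prod_a\int\varphi_a\,dN\,\Big|\,\mu\Big]=\sum_{\text{partitions}}\ \prod_{\text{blocks }A}\ \sum_l\int_0^T\mu_l(v)\,\mathbb E_l\prod_{a\in A}\int\varphi_a\,d\mathcal C_v\ dv. \tag{11}
$$
Expand the powers of $\Xi$ and apply (11). Each term contains at most six values of $\mu$, whose product has bounded mean by Hölder's inequality.

In each block keep one factor, choosing $\varphi$ if it is present. The other factors come from indicators and are at most $S$. Since $\iint\varphi_a\,d\mathcal C_v\,dv\le S\|\varphi_a\|_1$, both bounds follow. ∎

For any filter supported in $[-1,2]$, we have $|Z(t)|^p\le\Xi(t)^{p-1}\int|g(t-s)|^pdN(s)$. Also $\lambda_j\lesssim\Xi$. Hence
$$
\mathbb E\int_0^T|Z|^p\lambda_j\,dt\lesssim T\|g\|_p^p,\qquad p=2,4. \tag{12}
$$

**Lemma A.2.** *The function $k_0=h-g_0/\xi$ satisfies $|\hat k_0|\le1$ and*
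$$
I_T(h)=\|k_0\|_*+\sqrt T\,\|\hat h-\hat k_0\|_2 .
$$
*Moreover, (9) holds.*

*Proof.* We have $|\hat k_0|=|\hat h|-G/\xi\le1$. This is nonzero only where $G=(1+|\omega|)^\beta$. Thus $I_T=\|k_0\|_*+T/\xi$, while $\|\hat h-\hat k_0\|_2=\sqrt T/\xi$.

For admissible $G'$ and any $k$, Cauchy–Schwarz gives $\int|\hat h|G'\le\|k\|_*+\sqrt T\|\hat h-\hat k\|_2$. Taking $k=k_0$, and then $G'=G$, proves (9). ∎

Since $\hat k_0$ is integrable, we use the continuous version of $k_0$.

### A.1 Proof of Proposition 1

Given $\mu$, $X_i(t)$ is Poisson with mean $m(t)=\int_{(t-\sigma)_+}^t\mu_i$. Moreover $m/\sigma\to\mu_i$ in $L^2(dt\otimes\mathbb P)$.

Put $\phi(x)=(\mu_j+cx)/(\theta_1+\theta_2x)-1$. The gradient of the expected log-likelihood, divided by $T$, is
$$
\big(\bar{\mathbb E}\,\phi(X_i),\ \bar{\mathbb E}\,X_i\phi(X_i)\big).
$$
On compact subsets of $(0,\infty)^2$ we have $|\phi|\lesssim1+\mu_j$. Also $\mathbb E[X_i\mathbf 1_{X_i\ge2}\mid\mu]\le m^2$. Therefore, locally uniformly in $\theta$,
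$$
\bar{\mathbb E}\,\phi(X_i)\to\frac{\alpha_j}{\theta_1}-1,\qquad
\frac{\bar{\mathbb E}\,X_i\phi(X_i)}{\sigma}\to\frac{\bar{\mathbb E}[\mu_i\mu_j]+c\alpha_i}{\theta_1+\theta_2}-\alpha_i .
$$
The limits vanish at the interior point $\theta_1=\alpha_j$, $\theta_2=c+\bar{\mathbb E}[f_if_j]/\alpha_i$.

In the coordinates $(\theta_1,\theta_1+\theta_2)$, each limit is a strictly decreasing function of its own coordinate. By the Poincaré–Miranda theorem, any small square around this point contains a zero of the gradient once $\sigma$ is small. The expected log-likelihood is strictly concave, so this zero is $\theta^{KL}$. ∎

### A.2 Proof of Proposition 2(a)

Since $\hat g=(2\pi)^{-1}\hat\chi*\hat g_0$, we have $|\hat g|\lesssim(1+|\omega|)^\beta$. Also $\|g\|_1\lesssim\|g\|_2\lesssim\sqrt T$ and $\int gh=I_T/2\pi$. By (2),
$$
\hat c-c=\frac{\langle N_i,M_j\rangle+\langle M_i,\mu_j\rangle+\langle\mu_i,\mu_j\rangle}{\langle N_i,X_i\rangle}.
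$$

*Numerator.* Given $\mu$ and all of $N_i$, the process $N_j$ is Poisson with intensity $\lambda_j$. So the first term has second moment $\mathbb E\int Z^2\lambda_j\lesssim T^2$, by (12). The second term is a compensated Poisson integral given $\mu$, with second moment $\lesssim T\|g\|_1^2\lesssim T^2$. The third has absolute mean $\lesssim T$, by (10). The numerator is therefore $O_P(T)$.

*Denominator.* Let $\Gamma(x)=\int g(u)h(u+x)\,du$, which is supported in $[-2,2]$. Summing over source events,
$$
\langle N_i,X_i\rangle=\frac{n_iI_T}{2\pi}+\sum_{s\ne v}\tau(s)\Gamma(s-v).
$$
By (9), $\|\Gamma\|_\infty\lesssim\int|\hat g||\hat h|\lesssim I_T$. Together with the compact support of $\Gamma$ and $|\hat h|\le1$, this gives
$$
|\hat\Gamma(\omega)|\lesssim\min\{I_T,(1+|\omega|)^\beta\}.
$$
Since $\beta_i>0$ and $I_T\to\infty$, it follows that $\sup_\omega|\hat\Gamma(\omega)|(1+|\omega|)^{-2\beta_i}=o(I_T)$.

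Given $\mu$, the off-diagonal sum has mean $\iint\tau(s)\Gamma(s-v)\mu_i(s)\mu_i(v)\,ds\,dv$. This is $o_P(TI_T)$, by the argument for (10). If $q$ is the symmetrization of $\tau(s)\Gamma(s-v)$, the conditional variance is
$$
4\int\Big(\int q(s,v)\mu_i(v)\,dv\Big)^2\mu_i(s)\,ds+2\iint q(s,v)^2\mu_i(s)\mu_i(v)\,ds\,dv .
$$
Its mean is $O(TI_T^2)$. So the off-diagonal sum is $o_P(TI_T)$.

Finally, $n_i=\int\tau\lambda_i+\int\tau\,dM_i\ge b(T-6)+O_P(\sqrt T)$. The denominator thus exceeds a constant times $TI_T$ with probability tending to one. ∎

### A.3 Proof of Proposition 3(a)

The filter (7) is supported in $[\sigma/2,3\sigma/2]$ and annihilates polynomials of degree less than $r$. Hence
$$
\|g\|_p^p\asymp w^{1-p},\qquad |\hat g(\omega)|\lesssim\min\{1,|w\omega|^r\}. \tag{13}
$$

**Step 1: basic brackets.** Let $Y,Y'$ be any of the processes $\mu_l,X_l,\lambda_l$, restricted to $[0,T]$. Their fourth moments are bounded by Lemma A.1. From (10) and (13),
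$$
\langle\mu_i,\mu_j\rangle=O_P(Tw^\beta),\qquad \langle Y,\mu_l\rangle,\ \langle\mu_l,Y\rangle=O_P(Tw^{\beta_l}),\qquad\langle Y,Y'\rangle=O_P(T). \tag{14}
$$

By the martingale isometry, a predictable process with bounded fourth moments has integral $O_P(\sqrt T)$ against $M_l$. Since $g$ is supported on positive lags, this fact and (12) give
$$
\langle Y,M_l\rangle,\ \langle M_k,\mu_l\rangle=O_P(\sqrt T),\qquad\langle N_k,M_l\rangle=O_P(\sqrt{T/w}). \tag{15}
$$

Because $\int g=0$, the quantity $|\int g(u)X_l(s+u)\,du|$ is at most a constant times the number of events within distance $w$ of $s$ or $s+\sigma$. Its second moment is $O(w)$ by Lemma A.1. Hence
$$
\langle Y,X_l\rangle=O_P(T\sqrt w). \tag{16}
$$

**Step 2: the jump.** We claim that
$$
\langle M_k,X_l\rangle=n_k\mathbf 1_{k=l}+O_P(Tw^r+\sqrt T). \tag{17}
$$
With row vectors, $X=h*dR+(h*X)C$. Iterating this Volterra equation gives
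$$
X(t)=\int_{[0,t)}dR(v)\,F(t-v),\qquad F=\sum_{m\ge0}C^mh^{*(m+1)} .
$$
We have $h^{*(m+1)}\le\sigma^m\mathbf 1_{(0,m+1]}$. By Lemma A.1, $F$ is bounded and decays exponentially, uniformly over the class.

For $0<u<2\sigma$,
$$
m!\,h^{*(m+1)}(u)=u^m-(m+1)(u-\sigma)^m\mathbf 1_{u>\sigma},
$$
and so
$$
F(u)=e^{uC}-\mathbf 1_{u>\sigma}\big(\mathrm{Id}+(u-\sigma)C\big)e^{(u-\sigma)C}.
$$
Put $\Gamma(x)=\int g(u)F(u+x)\,du$. Taylor expansion on each side of $\sigma$ gives $\Gamma(0)=\mathrm{Id}+O(w^r)$. The function $\Gamma$ is bounded, vanishes for $x\le-2$, and decays exponentially.

Pathwise,
$$
\langle M_k,X_l\rangle=\sum_m\iint\tau(s)\Gamma_{ml}(s-v)\,dM_k(s)\,dR_m(v).
$$
Distinct streams have no simultaneous events, so the diagonal $v=s$ contributes $n_k\Gamma_{kl}(0)$. The rest has three parts:

- The region $v<s$ gives a predictable integrand against $M_k$.
- On $v>s$, the term $\mu_m(v)\,dv$ gives an integrand against $M_k$ that is known at time zero.
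- On $v>s$, the term $dM_m(v)$ gives a predictable integrand against $M_m$, after integrating first in $s$.

Each integrand has bounded fourth moments, by Minkowski's inequality over unit intervals and Lemma A.1. Each part is therefore $O_P(\sqrt T)$. Since $n_k=O_P(T)$, (17) follows.

**Step 3: the pilot.** Let $e_l=w^{\beta_l}+(Tw)^{-1/2}$. By (16) and (17), the matrix $A=(\langle N_k,X_l\rangle)$ equals $\operatorname{diag}(n_k)+o_P(T)$. As in A.2, all $n_k\ge bT/2$ with probability tending to one. Thus $A^{-1}=O_P(1/T)$.

By (14) and (15),
$$
\langle N_k,R_l\rangle=\langle N_k,M_l\rangle+\langle M_k,\mu_l\rangle+\langle\lambda_k,\mu_l\rangle=O_P(Te_l).
$$
Hence $\Delta=C-\tilde C=-A^{-1}(\langle N_k,R_l\rangle)$ satisfies $\Delta_{kl}=O_P(e_l)$.

**Step 4: the correction.** Since $d\tilde R_l=dR_l+\sum_k\Delta_{kl}X_k\,dt$,
$$
\langle\tilde R_i,\tilde R_j\rangle=\langle R_i,R_j\rangle+\sum_l\Delta_{lj}\langle R_i,X_l\rangle+\sum_k\Delta_{ki}\langle X_k,R_j\rangle+\sum_{k,l}\Delta_{ki}\Delta_{lj}\langle X_k,X_l\rangle .
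$$
Equations (14), (15) and (17) give
$$
\begin{aligned}
\langle R_i,R_j\rangle&=\langle N_i,M_j\rangle+O_P(Tw^\beta+\sqrt T), &\langle X_k,R_j\rangle&=O_P(Te_j),\\
\langle R_i,X_l\rangle&=n_i\mathbf 1_{l=i}+O_P(Te_i), &\langle X_k,X_l\rangle&=O_P(T).
\end{aligned}
$$
The term $n_i\Delta_{ij}$ cancels the pilot error in (8). What remains is
$$
n_i(\hat c_{ij}-c_{ij})=\int Z\,dM_j+O_P(Te_ie_j+\sqrt T). \tag{18}
$$
Now apply (15) and $e_ie_j\lesssim w^\beta+(Tw)^{-1/2}$. ∎

### A.4 Proof of Proposition 4

Under the stated conditions, the remainder in (18) is $o_P(\sqrt{T/w})$. The leading martingale has predictable variation $V=\int Z^2\lambda_j\,dt$.

*Lower bound on $V$.* Consider an event of $N_i$ in $[3,T-3]$ with no other event of $N_i$ within distance $2w$. It contributes $\|g\|_2^2\asymp1/w$ to $\int Z^2$. The number of events that are not isolated in this way is at most $2\int N_i([t-2w,t))\,dN_i(t)$. Its mean is $O(Tw)$, by compensation and Lemma A.1. So $V\ge c_2T/w$ with probability tending to one, for some $c_2>0$.

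*Concentration of $V$.* Expand the conditional covariance of $Z^2\lambda_j$ at times $t$ and $t'$ by (11), with type-dependent test functions. Only partitions with a block containing factors from both times remain. Take absolute values and bound the products of $\mu$ as in Lemma A.1.

At each time, keep one factor $|g|$ and bound the other by $O(1/w)$ times the indicator of a unit interval. Select a block containing both times, choosing the block with both kept factors if there is one. Retain one factor from each time in that block, and one factor in every other block, always retaining the kept factors $|g|$. Bound all other factors by the family size.

Each unselected block is then $O(1)$, uniformly in $t,t'$. The selected block is $O(1)$ after integration over its root and over $t'$. Consequently
$$
\mathbb E\operatorname{Var}(V\mid\mu)\lesssim T/w^2 .
$$

*Conclusion.* Put $v=\max\{\mathbb E[V\mid\mu],\,c_2T/(2w)\}$. It is known at time zero, and $V/v\to1$ in probability. By (12) and (13),
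$$
v^{-2}\int Z^4\lambda_j\,dt=O_P\big(1/(Tw)\big).
$$
The martingale central limit theorem (Rebolledo, 1980) gives a standard normal limit when the predictable variation tends to one and the Lindeberg condition holds. The last display implies that condition. Hence $v^{-1/2}\int Z\,dM_j\Rightarrow\mathcal N(0,1)$.

Finally, $\hat V-V=\int Z^2dM_j=O_P(\sqrt{T/w^3})=o_P(T/w)$. ∎

### A.5 Preliminary work for the lower bounds

Let $k\ge0$ be a kernel and $\Pi$ a law of backgrounds. Draw $\mu\sim\Pi$ and let roots arrive on $[0,T]$ at rates $\mu_l$. Let each type-$i$ event at time $s$ have type-$j$ children at rate $k(\cdot-s)$, with no other births. Write $\mathbf P(k,\Pi)$ for the law of the events in $[0,T]$. When $i\ne j$, we allow $k$ to charge negative lags.

**Lemma A.3.** *For every $\gamma>0$ there is $\kappa_0>0$ with the following property. Let $k_1,k_2\ge0$ be continuous and supported in $[-1,2]$, or in $[0,2]$ if $i=j$. Suppose that $\|k_p\|_*\le\kappa_0$ and $\int k_p\le T^{-\gamma}$ for $p=1,2$. Then there are laws $\Pi,\Pi_1,\Pi_2$ such that*
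$$
\mathrm{TV}\big(\mathbf P(k_p,\Pi),\mathbf P(0,\Pi_p)\big)\to0,\qquad p=1,2.
$$
*For large $T$, every path of these laws satisfies Assumption 1 and takes values in $[b,B]$ on $[0,T]$.*

*Proof.* We construct one block of bounded length, on which the two laws agree up to an error $o(1/T)$. We then superpose independent translates of it.

**Step 1: a norm on densities.** Put $\Omega=T^{\gamma/(2\beta+2)}$ and $\varepsilon=\Omega^{-\min(\beta_i,\beta_j)}$. Fix an integer $K\ge2$ with $T\varepsilon^{K-1}\to0$. Fix smooth compactly supported functions $\chi_0,\dots,\chi_K:\mathbb R\to[0,1]$ with
$$
\sum_{m\in\mathbb Z}\chi_0(t-m)=1,\qquad \chi_{\ell+1}=1\ \text{ on }\operatorname{supp}\chi_\ell+[-2K,2K].
$$
Choose $L>4$ so that all supports lie in $(-L/4,L/4)$. A small constant $\eta\le1$ is fixed in Step 5. Implicit constants in Steps 2–4 may depend on $K,L,\eta$, but not on $T$ or $\kappa_0$.

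A point is a pair $(t,l)$ with $l\in\{i,j\}$. Let $U$ be a function of $m$ points that is $L$-periodic in each time, with Fourier coefficients $U_{\mathbf l}(\mathbf n)$. Define
$$
\|U\|_v=\sum_{\mathbf l,\ \mathbf n\in\mathbb Z^m}|U_{\mathbf l}(\mathbf n)|\prod_{a=1}^mv_{l_a}(n_a),\qquad v_l(n)=\varepsilon^{-1}+|n|^{\beta_l}.
$$
This norm is permutation invariant and multiplicative on tensor products. It satisfies $\|U\|_\infty\le\varepsilon^m\|U\|_v$.

Let $k_{p,n}=L^{-1}\hat k_p(2\pi n/L)$ be the coefficients of the periodized kernels, and put
$$
\kappa=\max_p\sum_n|k_{p,n}|\,v_i(n)v_j(n).
$$
Multiplication by a fixed smooth cutoff leaves $k_p$ unchanged. So $\hat k_p$ equals its convolution with a fixed Schwartz function, and $\sum_n|k_{p,n}||n|^\beta\lesssim\|k_p\|_*$. Also $v_i(n)v_j(n)\le4\max(|n|,\Omega)^\beta$. Therefore
$$
\kappa\lesssim\kappa_0+\Omega^{\beta+1}T^{-\gamma}=\kappa_0+T^{-\gamma/2}.
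$$
We may thus make $\kappa$ smaller than any prescribed constant. The term $n=0$ gives $\int k_p\le L\varepsilon^2\kappa$.

The inequality $v_l(n+n')\lesssim\varepsilon v_l(n)v_l(n')$ has two consequences:

- Multiplication by a fixed smooth periodic function of one time is bounded in $\|\cdot\|_v$.
- Multiplication by the periodized *edge factor* $k_p(t'-t)\mathbf 1\{l=i,l'=j\}$ between two points has operator norm $\lesssim\varepsilon^2\kappa$.

Introducing a new point on which $U$ does not depend multiplies the norm by $O(\varepsilon^{-1})$. So attaching a new child to an existing point multiplies the norm by $O(\varepsilon\kappa)$.

A signed measure on finite configurations is described by its symmetric Janossy densities $J_m$: its $m$-point part is $J_m\,dx/m!$ (Daley and Vere-Jones, 2003). Say that it has *level $\ell$ and size at most $z$* if
$$
J_m=\chi_\ell^{\otimes m}U_m,\qquad U_m\text{ real and symmetric},\qquad\|U_m\|_v\le z\qquad(0\le m\le K).
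$$
Raising the level changes the size by a bounded factor. Superposition, written $\oplus$, has densities $\sum_{A\subset\{1,\dots,m\}}J'(x_A)J''(x_{A^c})$. At a common level it therefore multiplies sizes, up to a constant.

Let $\mathcal S_\ell$ be the set of backgrounds $f=\chi_\ell u$ with $u\ge0$ and $\|u\|_v\le\eta$. For $f\in\mathcal S_\ell$ we have $\int f\lesssim\varepsilon$. The Poisson law $\mathrm{Poi}(f)$ has densities $e^{-\int f}f^{\otimes m}$, so it has level $\ell$ and size at most $1$.

**Step 2: representation by signed mixtures.** Let a signed measure have level $\ell$ and size at most $z$. We claim that there is a discrete signed measure $\nu$ on $\mathcal S_\ell$, with total mass zero and total variation $O(z)$, such that $\int\mathrm{Poi}(f)\,\nu(df)$ has the same densities $J_1,\dots,J_K$.

Expand $U_m$ into products of sines and cosines, each carried by one type. Write $\cos=(1+\cos)-1$, and likewise for sine. At frequency $n$ and type $l$, both pieces are nonnegative and have norm at most $2v_l(n)$. After rescaling and symmetrizing, $U_m$ is a countable linear combination of tensors
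$$
\operatorname{Sym}(u_1\otimes\dots\otimes u_m),\qquad u_a\ge0,\quad\|u_a\|_v\le\eta/K .
$$
The absolute values of the coefficients sum to $O(z)$.

Vandermonde matrices are invertible, so there is a signed measure $\zeta$ on $\{0,1/K,\dots,1\}$ with $\int x^n\zeta(dx)=\mathbf 1_{n=1}$ for $0\le n\le K$. Push $\zeta^{\otimes m}/m!$ forward by $x\mapsto\sum_ax_au_a$. The resulting measure has $m$-th tensor moment $\operatorname{Sym}(u_1\otimes\dots\otimes u_m)$. Its other tensor moments of order at most $K$ vanish.

Add these measures with their coefficients, over $1\le m\le K$, and map $u$ to $f=\chi_\ell u$. Multiply the weight of each atom by $e^{\int f}\lesssim1$. Finally, add an atom at $f=0$ to make the total mass zero. This does not change $J_m$ for $m\ge1$, and the claim follows.

**Step 3: the effect of the kernel.** Fix $k=k_p$ and put $a=\int k$. Let $H(f)$ be the law of the branching process on $\mathbb R$ with background $f$. Its Janossy densities are
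$$
e^{-\int f-a\,\#\{\text{type-}i\text{ points}\}}\sum_{\text{forests on the points}}\ \prod_{\text{roots}}f\prod_{\text{edges}}(\text{edge factor}).
$$

Let $f\in\mathcal S_\ell$ with $1\le\ell<K$. A forest with at most $K$ points and nonzero weight lies in the set where $\chi_{\ell+1}=1$. Its weight therefore equals $\chi_{\ell+1}^{\otimes m}$ times the same product with every factor periodized.

Each root contributes $O(1)$ to the norm, and each child contributes $O(\varepsilon\kappa)$. The forest without edges differs from the Poisson density by $O(a)$ in norm. Hence $H(f)-\mathrm{Poi}(f)$ has level $\ell+1$ and size $O(\varepsilon\kappa)$.

Put $b_0=(b+B)/2$, and give each type in $\{i,j\}$ the base background $b_0\chi_0$. Separating the childless roots from the other families gives
$$
H(b_0\chi_0)=\mathrm{Poi}(\mu^p)\oplus Q,\qquad \mu^p_l=b_0\chi_0\,e^{-a\mathbf 1_{l=i}} .
$$
The empty configuration has $Q$-probability $\exp\{-b_0(1-e^{-a})\}=1-O(a)$. The other densities of $Q$ are this constant times the forest sum above, including the factor $e^{-a}$ per type-$i$ point, with root weight $b_0\chi_0$ and no isolated points.

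Each root now contributes $O(\varepsilon^{-1})$, but there are at least as many children as roots. So $Q-\delta_\emptyset$ has level $1$ and size $O(\kappa)$.

Now write
$$
Q\oplus H(f)-\mathrm{Poi}(f)=(Q-\delta_\emptyset)\oplus\mathrm{Poi}(f)+Q\oplus\big(H(f)-\mathrm{Poi}(f)\big),
$$
and apply Step 2 to the two terms separately. Let $\mathcal S$ be the disjoint union of $\mathcal S_1,\dots,\mathcal S_K$. We obtain a signed measure $\nu_f^p$ on $\mathcal S$ with total mass zero. Its variation is $O(\kappa)$ on $\mathcal S_\ell$, is $O(\varepsilon\kappa)$ on $\mathcal S_{\ell+1}$, and is zero elsewhere. On configurations with $1$ to $K$ points,
$$
Q\oplus H(f)=\mathrm{Poi}(f)+\int\mathrm{Poi}(f')\,\nu_f^p(df'). \tag{19}
$$
For $f\in\mathcal S_K$, set $\nu^p_f=0$.

**Step 4: removing the signs.** Let $\nu_f^-$ be the sum of the negative parts of $\nu_f^1$ and $\nu_f^2$. Let $\pi^{(0)}$ be the unit mass at $0\in\mathcal S_1$, and define
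$$
\pi^{(n+1)}=\int\nu_f^-\,\pi^{(n)}(df).
$$
All these measures are discrete. By Step 3, each iteration multiplies the weighted mass $\sum_\ell\varepsilon^{1-\ell}\pi^{(n)}(\mathcal S_\ell)$ by $O(\kappa)$. Choose $\kappa_0$ so that this factor is at most $1/2$ for large $T$.

Then $\pi=\sum_n\pi^{(n)}$ has mass in $[1,2]$, and
$$
\pi(\mathcal S_K)\le2\varepsilon^{K-1},\qquad \pi=\pi^{(0)}+\int\nu_f^-\,\pi(df).
$$
Consequently $\pi_p=\pi+\int\nu_f^p\,\pi(df)$ is nonnegative and has the same mass as $\pi$. Normalize all three measures to probabilities.

By (19), the laws
$$
\int Q\oplus H(f)\,\pi(df)\qquad\text{and}\qquad\int\mathrm{Poi}(f)\,\pi_p(df)
$$
differ by $O(\varepsilon^{K-1})$ in variation on configurations with $1$ to $K$ points.

For larger configurations, put $z=1/\varepsilon$, so that $az^2\lesssim1$. For large $T$ we have $ze^{2az}\le2z$. Induction on generations then gives $\mathbb Ez^S\le2z$ for the family size $S$, and
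$$
\mathbb E[z^S;S\ge2]\le z(e^{2az}-1)\lesssim1 .
$$
Since $z\int f\lesssim1$, the quantity $z^{\#\text{points}}$ has bounded mean under $Q$, $H(f)$ and $\mathrm{Poi}(f)$. Both laws therefore give probability $O(\varepsilon^{K+1})$ to configurations with more than $K$ points.

Equality of total masses accounts for the empty configuration. So the two laws are within $O(\varepsilon^{K-1})$ in total variation. Superposing $\mathrm{Poi}(\mu^p)$ gives
$$
\mathrm{TV}\Big(\int H(b_0\chi_0+f)\,\pi(df),\ \int\mathrm{Poi}(\mu^p+f)\,\pi_p(df)\Big)\lesssim\varepsilon^{K-1}.
$$

**Step 5: assembling the blocks.** Superpose independent blocks translated by the integers $m\in[-L,T+L]$. Let $\Pi$ and $\Pi_p$ be the laws of the resulting backgrounds. Give every type outside $\{i,j\}$ the background $b_0\sum_m\chi_0(\cdot-m)$.

The two superpositions are within $O(T\varepsilon^{K-1})=o(1)$ in total variation. On $[0,T]$, the second has law $\mathbf P(0,\Pi_p)$. The first agrees with $\mathbf P(k_p,\Pi)$ unless a root outside $[0,T]$ has a child. This has probability $O(a)=o(1)$.

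On $[0,T]$, every background equals $b_0+O(\varepsilon)$ and so lies in $[b,B]$. The base part has $H^{\beta_l}$ norm $b_0\sqrt T(1+o(1))$, because its derivatives are supported near the two ends.

Each perturbation $f_m$ has $H^{\beta_l}$ norm $\lesssim\eta$. For functions supported in a fixed compact set,
$$
\Big\|\sum_mf_m(\cdot-m)\Big\|_{H^p}^2\lesssim\sum_m\|f_m\|_{H^p}^2 .
$$
This follows from bounded overlap for integer $p$, and by interpolation in general. The perturbations thus have total norm at most $C_1\eta\sqrt T$, with $C_1$ independent of $\eta$. Choosing $\eta<(B-b_0)/C_1$ ensures Assumption 1. ∎

### A.6 Proof of Proposition 2(b)

Put $I=\max\{I_T(h),T^\gamma\}$, so that $\delta=c_0/I$. Split $\int|\hat k_0|$ at frequency $I^{1/(\beta+1)}$. Lemma A.2 then gives $\|k_0\|_\infty\lesssim I^{1/(\beta+1)}$. Define the nonnegative kernels
$$
k_1=\delta\chi\,(k_0+\|k_0\|_\infty),\qquad k_2=\delta\chi\,\|k_0\|_\infty .
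$$
They satisfy $\|k_p\|_*\lesssim c_0$ and $\int k_p\lesssim c_0T^{-\gamma\beta/(\beta+1)}$. For small $c_0$, Lemma A.3 applies with exponent $\gamma\beta/(\beta+1)$. We compare, in order, the four laws
$$
\mathbf P(0,\Pi_1),\qquad\mathbf P(k_1,\Pi),\qquad\mathbf P(k_2+\delta h,\Pi),\qquad\mathbf P(\delta h,\Pi_2).
$$

The first two are within $o(1)$ by Lemma A.3. The last two are obtained from $\mathbf P(k_2,\Pi)$ and $\mathbf P(0,\Pi_2)$ by the same randomization: give each observed source event extra children at rate $\delta h$. So they too are within $o(1)$.

For the middle pair, the kernels differ by $e=\delta\chi(h-k_0)$, and Lemma A.2 gives $T\|e\|_2^2\lesssim c_0^2$. Given $\mu$ and $N_i$, the target is Poisson under both laws, with intensities $\lambda,\lambda'\ge b$. The Kullback–Leibler divergence is therefore at most
$$
\mathbb E\int_0^T\Big(\lambda\log\frac{\lambda}{\lambda'}-\lambda+\lambda'\Big)dt\le\frac1b\int_0^T\mathbb E\,(e*dN_i)(t)^2\,dt\lesssim T\|e\|_2^2\lesssim c_0^2 .
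$$
By Pinsker's inequality, the first and last laws are within $1/3$ for small $c_0$ and large $T$. Adding children at rate $ch$ to both gives
$$
\mathrm{TV}\big(\mathbf P(ch,\Pi_1),\ \mathbf P((c+\delta)h,\Pi_2)\big)\le1/3 .
$$

The events $\{|c^*-c|<\delta/2\}$ and $\{|c^*-c-\delta|<\delta/2\}$ are disjoint. The two error probabilities therefore sum to at least $2/3$, and one of them is at least $1/3$. That probability is an average over admissible deterministic backgrounds, so the bound holds for one of them. ∎

### A.7 Proof of Proposition 3(b)

Compare $C=0$ with the matrix whose only nonzero entry is $c_{ij}=\delta$. In both cases below $\delta\to0$, so this matrix is admissible for large $T$.

Let $k\ge0$ be supported in $[0,2]$. The divergence bound in A.6 also holds for predictable intensities, by the point-process likelihood formula. Applying Lemma A.1 under the square-window model gives, also when $i=j$,
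$$
\mathrm{KL}\big(\mathbf P(\delta h,\Pi)\,\big\|\,\mathbf P(k,\Pi)\big)\lesssim T\|\delta h-k\|_2^2 .
$$
Put $w=T^{-1/(2\beta+1)}$.

If $\sigma\le w$, take constant backgrounds on $[0,T]$, $k=0$ and $\delta=c_0(T\sigma)^{-1/2}$. The divergence is $O(c_0^2)$.

If $\sigma>w$, let $\phi$ be a smooth probability density supported in $[0,1]$, and put $h_w=h*\big(w^{-1}\phi(\cdot/w)\big)$. This function is continuous, nonnegative and supported in $[0,2]$. It differs from $h$ only on two intervals of length $w$. Since $|\hat h(\omega)|\le\min\{1,2/|\omega|\}$,
$$
\|h-h_w\|_2^2\le2w,\qquad\|h_w\|_*\lesssim w^{-\beta}. \tag{20}
$$
Take $\delta=c_0w^\beta$ and $k_1=k_2=\delta h_w$. For small $c_0$, Lemma A.3 applies with $\gamma=\beta/(2\beta+1)$ and gives
$$
\mathrm{TV}\big(\mathbf P(\delta h_w,\Pi),\mathbf P(0,\Pi_1)\big)\to0 .
$$
The divergence of $\mathbf P(\delta h,\Pi)$ from $\mathbf P(\delta h_w,\Pi)$ is $O(T\delta^2w)=O(c_0^2)$.

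In both cases $\delta\asymp r_T$, and for small $c_0$ the two hypotheses are within $1/3$ in total variation. The last paragraph of A.6 completes the proof. ∎
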